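# MESH INDEPENDENCE AND UNIFORM CONVERGENCE OF NEWTON'S METHOD FOR DISCRETIZED CONTROL PROBLEMS WITH BANG-BANG COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for the Euler discretization, with step $h$, of an optimal control problem with free terminal state. One part of the control lies in a closed convex set and is continuous at the solution. The other part enters linearly and separately from the first, lies in a polytope, and is bang-bang with finitely many simple transversal switches. Under a coercivity condition involving the switching times, discrete and continuous Newton sequences that lie near the solution and start $O(h)$ apart remain $O(h)$ apart, the bang-bang part being measured in $L^1$. The bound is uniform in the iteration index and in a small Tikhonov parameter $\varepsilon\ge0$, and it holds even when the discrete iterates are not unique. This extends the mesh-independence theorem of Dontchev, Hager, and Veliov beyond $L^2$-coercive problems. We also give an explicit condition on $\varepsilon/h$ for uniform quadratic convergence to a unique discrete solution. For purely bang-bang problems whose switching times, together with 1, are rationally independent, this condition is also necessary, apart from finitely many values of $\varepsilon/h$.

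**Key words.** Newton's method, sequential quadratic programming, bang-bang control, Euler discretization, Tikhonov regularization, mesh independence

**AMS subject classifications.** 49M25, 49M15, 49K30, 65K10

## 1. Introduction.

This paper concerns Newton's method for the optimality system of a discretized control problem, that is, the sequential quadratic programming (SQP) method. For the Euler scheme with control constraints, Dontchev, Hager, and Veliov [6] proved that the method converges quadratically, with a radius and a constant independent of the step $h$ [6, Theorem 5.1]. They also proved that the discrete iterates stay within $O(h)$ of the continuous ones [6, Theorem 5.2]. They assume that the optimal control is Lipschitz continuous and that the second variation is $L^2$-coercive in the entire control. Each assumption excludes a control that enters linearly and switches between its bounds.

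We allow such controls. The control is a pair $(v,w)$, where $v$ is of the kind treated in [6], and $w$ enters linearly, has no cross terms with $v$, and ranges over a polytope. We assume finitely many simple transversal switches of $w$ and a coercivity condition. In the absence of $w$ this is the condition of [6]. In the absence of $v$ it says that the Hessian of the cost with respect to the switching times is positive definite. A term $\frac\varepsilon2|w|^2$ with small $\varepsilon\ge0$ may be added to the cost. Our main estimate is
$$\|x_h^k-x^k\|\le 2^{-k}\|x_h^0-x^0\|+Ch,\qquad k=0,1,\dots,$$
for the continuous SQP sequence $x^k$ and *every* discrete SQP sequence $x_h^k$ in a fixed neighborhood of the solution. The norm is that of $L^1$ for $w$ and the uniform norm for the other variables. The constant $C$ does not depend on $k$, $h$, or $\varepsilon$.

In this setting mesh independence no longer entails uniform convergence. We show that the latter holds if a second quadratic form is coercive. It is obtained from the first by multiplying the slopes of the switching function by an explicit, nonmonotone function of $\varepsilon/h$. All large ratios $\varepsilon/h$ qualify. When $v$ is absent and $1$ and the switching times are rationally independent, the condition is necessary as well, except for finitely many ratios. Singular arcs, simultaneous switches, and state or endpoint constraints are not treated.

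The mesh-independence principle for equations is due to Allgower et al. [1]; see also Weiser, Schiela, and Deuflhard [14]. Alt [2] studied it for the Lagrange–Newton method in optimal control, and Hintermüller and Ulbrich [9] for semismooth Newton methods. In their applications to control, these works require a uniformly regular linearization, as supplied by a strictly convex control cost.

For bang-bang controls, the transversality assumption goes back to the stability analysis of Felgenhauer [8], and the quadratic form that we use is that of Osmolovskii and Maurer [10]. Errors of the Euler scheme were estimated by Alt, Felgenhauer, and Seydenschwanz [3] and by Osmolovskii and Veliov [11]. Alt and Seydenschwanz [4] combined discretization with regularization. Newton-type methods in function space were analyzed by Preininger, Scarinci, and Veliov [12] and by Wachsmuth and Wachsmuth [13]. The closest stability result is the bi-metric regularity theorem of Domínguez Corella, Quincampoix, and Veliov [5]. These papers concern either discrete solutions or continuous iterations. We know of no earlier estimate between discrete and continuous Newton sequences for bang-bang controls.

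From [5, 11, 12] we take the pairing of $L^1$ controls with $L^\infty$ residuals, and the idea of viewing a discrete solution as a perturbed continuous one. From [5] we also take an a priori bound on the derivatives of the state and the adjoint, and the device of obtaining solutions by minimization over a restricted set. Sections 3 and 4 adapt the contraction argument of [6] (see also [7]) to multivalued steps.

Section 2 contains two inequalities for a single switch, from which the exact constants come. In sections 3 and 4 we derive convergence and mesh independence from one abstract estimate. Section 5 verifies this estimate for the control problem and contains the main theorems. Necessity is proved in section 6, and section 7 gives examples.

## 2. Switching inclusions.

We write $N_C$ for the normal cone mapping of a convex set $C$ and $\|\cdot\|_p$ for the $L^p$ norm. Let $J$ be a bounded interval and let $\kappa\in\mathbb R$. Consider bounded measurable functions satisfying
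$$0\in\sigma+\kappa\theta+N_{[0,1]}(\theta),\qquad 0\in\sigma'+\kappa\theta'+N_{[0,1]}(\theta')\quad\text{a.e. in }J,\tag{1}$$
and put
$$P=-\int_J(\sigma'-\sigma)(\theta'-\theta)\,dt,\qquad \Delta=\int_J|\theta'-\theta|\,dt .$$

LEMMA 2.1. *Let $\kappa\ge0$, $d>0$, and $\omega\ge0$. Suppose that each of $\sigma,\sigma'$ is within $\omega$, in the uniform norm, of a function $\hat\sigma$ for which $\hat\sigma(t)-dt$ is nondecreasing. Then $P\ge d\Delta^2-4\omega\Delta$.*

*Proof.* Let first $\kappa=0$. There is $t_0\in\bar J$ such that $\sigma(t)\ge d(t-t_0)-\omega$ for $t>t_0$ and $\sigma(t)\le d(t-t_0)+\omega$ for $t<t_0$. Let $t_0'$ be the corresponding point for $\sigma'$. The functions $\theta,\theta'$ agree at distance greater than $\omega/d$ from the segment joining $t_0$ and $t_0'$. Hence $\Delta\le|t_0-t_0'|+2\omega/d$, and
$$|\sigma|+|\sigma'|\ge d|t_0-t_0'|-2\omega\ge d\Delta-4\omega .$$
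If $\theta'(t)>\theta(t)$, then $\sigma(t)\ge0\ge\sigma'(t)$, and symmetrically. Therefore
$$P=\int_J(|\sigma|+|\sigma'|)|\theta'-\theta|\,dt\ge f(\Delta):=\Delta\max\{d\Delta-4\omega,0\}.$$

If $\kappa>0$, then $\theta=\int_0^1\theta_s\,ds$, where $\theta_s$ is the indicator function of $\{\sigma+\kappa s<0\}$, and similarly for $\theta'$. The first case applies to $\sigma+\kappa s$ and $\sigma'+\kappa s$. Since $f$ is convex and nondecreasing on $[0,\infty)$, Jensen's inequality gives
$$P\ge\int_0^1f(\|\theta'_s-\theta_s\|_1)\,ds\ge f(\Delta).\qquad\square$$

On a mesh there is an inequality without a remainder, but with a smaller constant. Define
$$m(\nu)=\begin{cases}\lfloor\nu\rfloor+1,&\nu\ge0,\\ 1,&-1<\nu<0,\\ 2,&\nu\le-1,\end{cases}\qquad \beta(\nu)=\frac{\nu}{m(\nu)}\quad(\nu>-1),\qquad\beta(\infty)=1.\tag{2}$$
The function $\beta$ is lower semicontinuous on $(-1,\infty]$.

LEMMA 2.2. *Let $J$ consist of consecutive cells of length $h$ on which all functions in (1) are constant. Suppose that $\sigma$ and $\sigma'$ increase by at least $dh>0$ from each cell to the next, and that $\kappa=\nu dh$ with $\nu>-1$. Then $P\ge d\beta(\nu)\Delta^2$. If $|\nu|<1$, then also $\Delta=|\int_J(\theta'-\theta)\,dt|$.*

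*Proof.* Let $\nu>0$. Then $\theta$ is the projection of $-\sigma/\kappa$ on $[0,1]$. With $\sigma^s=(1-s)\sigma+s\sigma'$, we obtain $\theta'-\theta=-\gamma(\sigma'-\sigma)$, where
$$\gamma(t)=\kappa^{-1}\operatorname{meas}\{s\in[0,1]:-\kappa<\sigma^s(t)<0\}.$$
For each $s$, the inequalities $-\kappa<\sigma^s<0$ hold on at most $m(\nu)$ cells. Thus $\int_J\gamma\le hm(\nu)/\kappa=1/(d\beta(\nu))$. The Cauchy–Schwarz inequality gives $\Delta^2\le P\int_J\gamma$, which proves the claim.

If $\nu\le0$, monotonicity of the normal cone yields $P\ge\kappa\|\theta'-\theta\|_2^2\ge\kappa\Delta^2/h=d\nu\Delta^2$.

Finally, let $|\nu|<1$ and denote cell values by subscripts. If $\theta_i<1$ and $\theta_{i+1}>0$, then $\sigma_i+\kappa\theta_i\ge0\ge\sigma_{i+1}+\kappa\theta_{i+1}$. This gives $dh\le|\kappa|$, a contradiction. So $\theta$ and $\theta'$ both have the form $(1,\dots,1,\ast,0,\dots,0)$, and their difference does not change sign. □

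## 3. Newton's method.

Let $x^*$ be a point of a normed space and let $r>0$. For each $\pi$ in an index set, let $\mathcal B_\pi$ be a subset of the closed ball with center $x^*$ and radius $r$. Let $T_\pi$ map $\mathcal B_\pi$ to the subsets of $\mathcal B_\pi$. In the application, $T_\pi(a)$ is the set of Newton steps from $a$ that lie in $\mathcal B_\pi$. A *solution* is a point $x_\pi\in T_\pi(x_\pi)$, and a *Newton sequence* satisfies $x^{k+1}\in T_\pi(x^k)$. We make two assumptions.

(A1) Each $T_\pi$ has nonempty values and a fixed point.

(A2) There are $\Theta>0$ with $8\Theta r\le1$ and numbers $\omega(\pi,\pi')\ge0$ such that, for all $x\in T_\pi(a)$ and $x'\in T_{\pi'}(a')$,
$$\|x'-x\|\le\Theta\big[\|a'-a\|\,(\|a'-a\|+\|x'-a'\|)+\omega(\pi,\pi')\big].\tag{3}$$

We allow $\omega(\pi,\pi)>0$, so steps need not be unique. Since all points lie in the ball, (3) implies
$$\|x'-x\|\le\tfrac12\|a'-a\|+\Theta\,\omega(\pi,\pi').\tag{4}$$

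THEOREM 3.1. *Every Newton sequence and every solution $x_\pi$ satisfy*
$$\|x^{k+1}-x_\pi\|\le\Theta\big(\|x^k-x_\pi\|^2+\omega(\pi,\pi)\big).\tag{5}$$
*If $\omega(\pi,\pi)=0$, then the solution is unique, each starting point determines one Newton sequence, and this sequence converges $Q$-quadratically with constant $\Theta$.*

*Proof.* Take $\pi'=\pi$ and $a'=x'=x_\pi$ in (3) to obtain (5). If $\omega(\pi,\pi)=0$, then $T_\pi$ is a single-valued contraction by (4). □

## 4. Mesh independence.

Assume (A1) and (A2), and let $x^k$ and $\tilde x^k$ be Newton sequences for $\pi$ and $\pi'$.

THEOREM 4.1. *For every $k$,*
$$\|\tilde x^k-x^k\|\le2^{-k}\|\tilde x^0-x^0\|+2\Theta\,\omega(\pi,\pi').\tag{6}$$
*Any two solutions satisfy $\|x_{\pi'}-x_\pi\|\le2\Theta\,\omega(\pi,\pi')$.*

*Proof.* Iterate (4), and apply (4) to the two solutions. □

Next we compare iteration counts. Fix solutions $x_\pi,x_{\pi'}$ and put
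$$D=\|\tilde x^0-x^0\|+4\Theta\,\omega(\pi,\pi'),\qquad\bar\omega=\max\{\omega(\pi,\pi),\omega(\pi',\pi')\}.$$

THEOREM 4.2. *Let $\mathrm{tol}>0$ satisfy $4\Theta D^2+2\Theta\bar\omega\le\mathrm{tol}\le1/(4\Theta)$. Then the first index with $\|x^k-x_\pi\|<\mathrm{tol}$ and the first index with $\|\tilde x^k-x_{\pi'}\|<\mathrm{tol}$ are finite and differ by at most one.*

*Proof.* Denote the two errors by $E_k$ and $\tilde E_k$. By (5), $E_{k+1}\le E_k/4+\Theta\bar\omega$, and likewise for $\tilde E_k$. Hence both indices are finite. Theorem 4.1 gives $|E_k-\tilde E_k|\le D$. If $E_k<\mathrm{tol}$, then
$$\tilde E_{k+1}<\Theta\big((\mathrm{tol}+D)^2+\bar\omega\big)\le2\Theta\,\mathrm{tol}^2+2\Theta D^2+\Theta\bar\omega\le\mathrm{tol}.$$
The argument is symmetric in the two sequences. □

## 5. Application to optimal control.

For $\varepsilon\ge0$ consider the problem
$$\begin{aligned}&\text{minimize}\quad G(y(1))+\int_0^1\Big(\varphi(y,u)+\frac\varepsilon2|w|^2\Big)dt\\&\text{subject to}\quad\dot y=g(y,u),\quad y(0)=y_0,\quad u(t)=(v(t),w(t))\in V\times W.\end{aligned}\tag{7}$$
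Here $y(t)\in\mathbb R^n$, the set $V\subset\mathbb R^{n_v}$ is nonempty, closed, and convex, and $W\subset\mathbb R^{n_w}$ is a compact convex polytope. Either of $n_v,n_w$ may be zero. We suppose that
$$g=g_0(y,v)+g_1(y)w,\qquad\varphi=\varphi_0(y,v)+\varphi_1(y)^{\mathsf T}w .$$
With $x=(y,v,w,\psi)$, the Hamiltonian is
$$H(x)=\varphi+\psi^{\mathsf T}g=H_0(y,v,\psi)+w^{\mathsf T}K(y,\psi),\qquad K=\varphi_1+g_1^{\mathsf T}\psi .$$
Fix a solution $x^*$ of the optimality system for $\varepsilon=0$:
$$\dot y=\nabla_\psi H,\quad y(0)=y_0,\quad\dot\psi=-\nabla_yH,\quad\psi(1)=\nabla G(y(1)),\quad0\in\nabla_uH+N_{V\times W}(u).$$

SMOOTHNESS. *The function $v^*$ is continuous. The functions $G,g_0,g_1,\varphi_0,\varphi_1$ have Lipschitz continuous second derivatives near the reference trajectory.*

Our analysis is local, so we multiply these five functions by cutoffs and regard them as globally defined with compact support. Put $K^*(t)=K(y^*(t),\psi^*(t))$.

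REGULAR SWITCHING. *There are $0<\tau_1<\dots<\tau_q<1$, $q\ge0$, such that $K^*(t)^{\mathsf T}w$ has a unique minimizer over $W$ at all other $t\in[0,1]$. At $\tau_j$ the minimizers form an edge $\{w_j+\theta e_j:0\le\theta\le1\}$, and the derivative $d_j$ of $e_j^{\mathsf T}K^*$ at $\tau_j$ is nonzero.*

Let $K_j=e_j^{\mathsf T}K$ and define, at $(y^*(\tau_j),\psi^*(\tau_j))$,
$$p_j=\nabla_yK_j,\qquad b_j=\nabla_\psi K_j=g_1e_j,\qquad s_j=p_j^{\mathsf T}b_j .$$
Then $d_j=p_j^{\mathsf T}\nabla_\psi H-b_j^{\mathsf T}\nabla_yH$ at $\tau_j$. This expression has the same value for all $w$ on the edge, so the derivative $d_j$ exists. We orient the edge so that $d_j>0$. Thus $w^*=w_j+e_j$ just before $\tau_j$ and $w^*=w_j$ just after it.

Along $x^*$ put $A=\nabla_yg$, $B=\nabla_vg$, $Q=\nabla^2_{yy}H$, $S=\nabla^2_{yv}H$, $R=\nabla^2_{vv}H$, and $\mathcal H=\nabla^2H$. Let $\Gamma=\nabla^2G(y^*(1))$. For $v\in L^2$ and $\xi\in\mathbb R^q$, let $z$ solve
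$$\dot z=Az+Bv,\qquad z(0)=0,\qquad z(\tau_j+)-z(\tau_j-)=\xi_jb_j,\tag{8}$$
and define
$$\Omega(v,\xi)=z(1)^{\mathsf T}\Gamma z(1)+\int_0^1(z^{\mathsf T}Qz+2z^{\mathsf T}Sv+v^{\mathsf T}Rv)\,dt+\sum_j\xi_jp_j^{\mathsf T}\big(z(\tau_j-)+z(\tau_j+)\big).$$
We call $c\in\mathbb R^q$ *coercive* if, for some $\alpha>0$,
$$\Omega(v,\xi)+\sum_jc_j\xi_j^2\ge\alpha(\|v\|_2^2+|\xi|^2)\tag{9}$$
for all $\xi$ and all $v\in L^2$ with $v(t)\in V-V$ a.e.

COERCIVITY. *The vector $(d_1,\dots,d_q)$ is coercive.*

For $n_w=0$ this is the coercivity condition of [6]. For $n_v=0$, the form in (9) with $c_j=d_j$ is the Hessian of the cost with respect to the switching times [10]. In that case the assumption is necessary for quadratic growth of the cost in $L^1$.

The matrix $R$ does not involve $w^*$ and is continuous. Taking $\xi=0$ and needle variations $v$ in (9), we find
$$v^{\mathsf T}R(t)v\ge\alpha|v|^2\quad\text{for all }v\in V-V,\ t\in[0,1].\tag{10}$$

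For $\lambda\in[0,\infty]$, which will stand for $\varepsilon/h$, define
$$\nu_j(\lambda)=\frac{\lambda|e_j|^2-s_j}{d_j},$$
$$\Lambda=\big\{\lambda\in[0,\infty]:\ \nu_j(\lambda)>-1\text{ for all }j,\text{ and }\big(d_j\beta(\nu_j(\lambda))\big)_{j=1}^q\text{ is coercive}\big\}.$$
By coercivity, $\infty\in\Lambda$. Since $\beta$ is lower semicontinuous, $\Lambda$ is open in $[0,\infty]$. Hence it contains all large $\lambda$. If $q=0$, then $\Lambda=[0,\infty]$.

We place the discrete and continuous problems in one space. Let $X_0$ be the set of all $x$ such that $y,\psi$ are Lipschitz continuous, $y(0)=y_0$, $v\in L^\infty$, and $w$ is measurable with values in $W$. We use the norm
$$\|x\|=\|y\|_\infty+\|v\|_\infty+\|w\|_1+\|\psi\|_\infty .$$
For $h=1/N$, let $X_h$ consist of those $x\in X_0$ for which $y,\psi$ are affine and $u$ is constant on each cell $[ih,(i+1)h)$. Let $t^-,t^+$ be the endpoints of the cell containing $t$, with $t^\pm=t$ when $h=0$. Put
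$$\bar x(t)=(y(t^-),u(t),\psi(t^+)).$$
The Euler discretization of (7) uses controls that are constant on cells and replaces $y$ by $\bar y$ in $\varphi$ and $g$. Throughout, $h\in\{0,1,\frac12,\frac13,\dots\}$.

For $a=(y^a,v^a,w^a,\psi^a)$ and $x$ in $X_h$, set
$$\ell=(\ell_y,\ell_v,\ell_w,\ell_\psi)=\nabla H(\bar a)+\nabla^2H(\bar a)(\bar x-\bar a).$$
We call $x$ an *SQP step* from $a$, with parameters $(h,\varepsilon)$, if
$$\dot y=\ell_\psi,\qquad\dot\psi=-\ell_y,\qquad\psi(1)=\nabla G(y^a(1))+\nabla^2G(y^a(1))(y(1)-y^a(1)),\tag{11}$$
$$0\in\ell_v+N_V(v),\qquad0\in\ell_w+\varepsilon w+N_W(w).\tag{12}$$
These are the first-order conditions for the usual quadratic subproblem. That subproblem has the dynamics $\dot y=\ell_\psi$ and the cost
$$\nabla G^{\mathsf T}\hat y+\tfrac12\hat y^{\mathsf T}\nabla^2G\,\hat y+\int_0^1\Big(\nabla\varphi^{\mathsf T}\hat z+\tfrac12\hat z^{\mathsf T}\nabla^2_{(y,u)}H\,\hat z+\frac\varepsilon2|w|^2\Big)dt,$$
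where $\hat y=y(1)-y^a(1)$, $\hat z=(\bar y-\bar y^a,u-u^a)$, and the derivatives are evaluated at $y^a(1)$ and $\bar a$. As a function of the control, this cost has gradient $(\ell_v,\ell_w+\varepsilon w)$.

With $a=x$, the relations (11)–(12) are the optimality system of (7) or of its discretization. We then call $x$ a *solution*. For $n_w=0$ these are the scheme and the iteration of [6], where $\psi_i$ denotes our $\psi((i+1)h)$.

Fix any $L>\max\{|\nabla H(y^*(t),v^*(t),w,\psi^*(t))|:t\in[0,1],\ w\in W\}$, and let
$$\mathcal B_h(r)=\{x\in X_h:\|x-x^*\|\le r,\ \|\dot y\|_\infty\le L,\ \|\dot\psi\|_\infty\le L\}.$$
We write $I_j=[\tau_j-\rho,\tau_j+\rho]$, with $\rho$ so small that these intervals are disjoint and lie in $(0,1)$. Constants $C$, and those implied by $O(\cdot)$, are independent of $h,\varepsilon,r,\rho$ and of the iterates.

Three elementary facts will be used. First, $\nabla H$ is affine in $w$, so $\ell=\nabla H(\bar y^a,v^a,w,\bar\psi^a)+O(r)$ when $a,x\in X_h$ are within $r$ of $x^*$ and $h\le r$. Consequently,
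$$\|\ell-\nabla H(y^*,v^*,w,\psi^*)\|_\infty\le Cr.\tag{13}$$
In particular, $\ell_w+\varepsilon w=K^*+O(r)$ if $\varepsilon\le r$.

Second, put $\|E\|_*=\|E_y\|_1+\|E_v\|_\infty+\|E_w\|_\infty+\|E_\psi\|_1$. For functions $a,a'$ with values in a fixed bounded set,
$$\|(\nabla^2H(a')-\nabla^2H(a))x\|_*\le C\|a'-a\|\,\|x\|.\tag{14}$$
Indeed, the $w$-columns of $\nabla^2H$ do not depend on $w$. The $v$- and $w$-rows do not depend on $w$ either, and they vanish in the $w$-columns.

Third, comparing the finitely many vertices of $W$ and using compactness in $t$, we obtain the following localization property.

(L) For each small $\rho$, and all vectors $k$ sufficiently close to $K^*(t)$, uniformly in $t$, the minimizers of $k^{\mathsf T}w$ over $W$ lie on the $j$th edge if $t\in I_j$. They reduce to $w^*(t)$ if $|t-\tau_j|\ge\rho/2$ for all $j$.

The discrete switching function need not be monotone near $\tau_j$. It becomes monotone after a correction of size $h$.

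LEMMA 5.1. *Let $h\le r\le\rho$, let $a,x\in\mathcal B_h(r)$ satisfy (11), and let $w=w_j+\theta_je_j$ on $I_j$. Define $\sigma_j$ on $I_j$ by*
$$e_j^{\mathsf T}(\ell_w+\varepsilon w)=\sigma_j+(\varepsilon|e_j|^2-hs_j)\theta_j.\tag{15}$$
*Then, for $t_1,t_2\in I_j$,*
$$\sigma_j(t_2)-\sigma_j(t_1)=(d_j+o(1))(t_2^--t_1^-),$$
*where $o(1)\to0$ as $\rho\to0$, uniformly in the other quantities.*

*Proof.* We have $e_j^{\mathsf T}\ell_w=K_j(\bar a)+\nabla K_j(\bar a)^{\mathsf T}(\bar x-\bar a)$. This is a $C^1$ function of the $(y,\psi)$-components of $\bar a$ and $\bar x$. Near $\tau_j$, its derivative with respect to the former is $O(\rho)$, and its derivative with respect to the latter is $(p_j,b_j)+O(\rho)$. By (13) and the continuity of $v^*$,
$$\dot y=\nabla_\psi H^j+\theta_jb_j+o(1),\qquad\dot\psi=-\nabla_yH^j-\theta_jp_j+o(1)\quad\text{on }I_j,$$
where $H^j$ indicates evaluation at $(y^*(\tau_j),v^*(\tau_j),w_j,\psi^*(\tau_j))$.

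If $h=0$, the chain rule gives $\dot\sigma_j=d_j+o(1)$ a.e. If $h>0$, consider the passage from cell $i$ to cell $i+1$. The $(y,\psi)$-components of $\bar a$ change by $O(h)$. The increment of $\bar y$ is $h$ times the slope of $y$ on cell $i$, whereas that of $\bar\psi$ is $h$ times the slope of $\psi$ on cell $i+1$. Thus $e_j^{\mathsf T}\ell_w$ changes by
$$h\big(d_j+s_j(\theta_{j,i}-\theta_{j,i+1})+o(1)\big).$$
Since $\sigma_j=e_j^{\mathsf T}\ell_w+\varepsilon e_j^{\mathsf T}w_j+hs_j\theta_j$, the increment of $\sigma_j$ is $h(d_j+o(1))$. □

The next lemma connects (9) with variations of $w$ concentrated near the switching times.

LEMMA 5.2. *Let $c$ be coercive and let $\eta,C_0>0$. There is a constant $C$ such that the following holds for all sufficiently small $\rho$. Let $x=(y,v,w,\psi)$ be bounded, with $y,\psi$ absolutely continuous, $y(0)=0$, $v(t)\in V-V$, and $w=\sum_j\theta_je_j$, where $\theta_j$ vanishes off $I_j$. Put $\xi_j=\int\theta_j$ and $\Delta_j=\|\theta_j\|_1$. If $\zeta\ge0$ and*
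$$\|\dot y-(\mathcal Hx)_\psi\|_1+\|\dot\psi+(\mathcal Hx)_y\|_1+|\psi(1)-\Gamma y(1)|\le\zeta,\tag{16}$$
$$\|v\|_\infty\le C_0(\|y\|_\infty+\|\psi\|_\infty)+\zeta,\tag{17}$$
$$\int_0^1u^{\mathsf T}(\mathcal Hx)_u\,dt+\sum_j(c_j\xi_j^2+\eta\Delta_j^2)\le\zeta\|x\|,\tag{18}$$
*then $\|x\|\le C\zeta$.*

*Proof.* Let $\Xi^2=\|v\|_2^2+\sum_j\Delta_j^2$. Gronwall's inequality, applied first to $y$ and then to $\psi$, together with (17) gives $\|x\|\le C(\Xi+\zeta)$. Integrating the derivative of $\psi^{\mathsf T}y$ and using (16), we obtain
$$\begin{aligned}\int_0^1u^{\mathsf T}(\mathcal Hx)_u\,dt={}&y(1)^{\mathsf T}\Gamma y(1)+\int_0^1(y^{\mathsf T}Qy+2y^{\mathsf T}Sv+v^{\mathsf T}Rv)\,dt\\&+2\sum_j\int_{I_j}\theta_j\,(\nabla_yK_j)^{\mathsf T}y\,dt+O(\zeta\|x\|),\end{aligned}\tag{19}$$
where $\nabla_yK_j$ is evaluated along $x^*$.

Let $z$ solve (8), let $\Phi_j(t)=\int_0^t\theta_j$, and put
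$$Z=y-z-\sum_jb_j\big(\Phi_j-\xi_j\mathbf 1_{\{t>\tau_j\}}\big).$$
The $j$th term of the sum is $O(\Xi)$ and vanishes off $I_j$. The function $Z$ is absolutely continuous, $Z(0)=0$, and, up to a term of $L^1$ norm at most $\zeta$,
$$\dot Z=A(y-z)+\sum_j(g_1(y^*)e_j-b_j)\theta_j.$$
Hence $\|Z\|_\infty\le C(\rho\,\Xi+\zeta)$. With $\zeta_1=\sqrt\rho\,\Xi+\zeta$, it follows that
$$\|y-z\|_2+|y(1)-z(1)|\le C\zeta_1,\qquad y=z(\tau_j-)+b_j\Phi_j+O(\zeta_1)\ \text{ on }I_j .$$
Since $2\int\theta_j\Phi_j=\xi_j^2$, we have
$$2\int_{I_j}\theta_j(\nabla_yK_j)^{\mathsf T}y\,dt=\xi_jp_j^{\mathsf T}\big(z(\tau_j-)+z(\tau_j+)\big)+O(\zeta_1\Xi).$$
Thus (19) equals $\Omega(v,\xi)+O(\zeta_1(\Xi+\zeta))$. Now (9) and (18) give
$$\min\{\alpha,\eta\}\,\Xi^2\le C(\sqrt\rho\,\Xi^2+\zeta\Xi+\zeta^2).$$
For small $\rho$ this implies $\Xi\le C\zeta$. □

We now verify (3). For the existence proof we need it for slightly more general objects than SQP steps. Let $a,x\in\mathcal B_h(r)$ and $a',x'\in\mathcal B_{h'}(r)$, with Tikhonov parameters $\varepsilon,\varepsilon'$. The prefix $\delta$ denotes the primed quantity minus the unprimed one. We call the two pairs *comparable* if both satisfy (11) and the following conditions hold.

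(C1) The controls $v,v'$ take values in $V$, and $\delta v^{\mathsf T}\delta\ell_v\le0$ a.e.

(C2) On $I_j$ we have $w=w_j+\theta_je_j$ and $w'=w_j+\theta'_je_j$. There are intervals $J_j\subset I_j$ such that $w=w'$ off $\bigcup_jJ_j$, while on $J_j$
$$0\in e_j^{\mathsf T}(\ell_w+\varepsilon w)+N_{[0,1]}(\theta_j),\qquad0\in e_j^{\mathsf T}(\ell'_w+\varepsilon'w')+N_{[0,1]}(\theta'_j).$$

By (13) and (L), any two SQP steps are comparable when $h,h',\varepsilon,\varepsilon'\le r$ and $r$ is small in terms of $\rho$.

LEMMA 5.3. *Let $\Lambda_0\subset\Lambda$ be compact. There are positive $\rho,r_1,\Theta$ with $8\Theta r_1\le1$ such that, for $h,h',\varepsilon,\varepsilon'\le r_1$, $a,x\in\mathcal B_h(r_1)$, and $a',x'\in\mathcal B_{h'}(r_1)$,*
$$\|\delta x\|\le\Theta(\mu+\omega),\qquad\mu=\|\delta a\|(\|\delta a\|+\|x'-a'\|),\tag{20}$$
*in each of the following cases:*

(a) *the pairs are comparable (in particular, $x,x'$ may be any SQP steps from $a,a'$) and $\omega=h+h'+|\varepsilon-\varepsilon'|$;*

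(b) *$x,x'$ are SQP steps from $a,a'$, $h=h'>0$, $\varepsilon=\varepsilon'$, $\varepsilon/h\in\Lambda_0$, and $\omega=0$.*

*Proof.* We take $r_1\le\rho/2$ and apply Lemma 5.2 to $\delta x$, with $\xi_j=\int_{I_j}\delta\theta_j$ and $\Delta_j=\int_{I_j}|\delta\theta_j|$. Put $\zeta_0=\rho\|\delta x\|+\mu+\omega$. We have $\delta\ell=\mathcal H\,\delta\bar x+E$, where
$$\begin{aligned}E={}&[\nabla^2H(\bar a)-\mathcal H]\,\delta\bar x+[\nabla H(\bar a')-\nabla H(\bar a)-\nabla^2H(\bar a)\,\delta\bar a]\\&+[\nabla^2H(\bar a')-\nabla^2H(\bar a)](\bar x'-\bar a').\end{aligned}$$
In case (a), the bars change $\delta x$ and $\delta a$ by $O(\omega)$ in the uniform norm. In case (b), they do not increase the norms of $\delta x$ and $\delta a$. We use (14), writing the middle bracket as an integral, and treat the terminal condition in the same way. In both cases this gives
$$\|E\|_*+|\delta\psi(1)-\Gamma\,\delta y(1)|\le C\zeta_0.\tag{21}$$
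Moreover,
$$\delta\ell_v=R\,\delta v+S^{\mathsf T}\delta\bar y+B^{\mathsf T}\delta\bar\psi+E_v.$$
Therefore (C1) and (10) give (17) with $\zeta=C\zeta_0$. It remains to check (16) and (18).

*Case* (a). Since $\|\delta\bar x-\delta x\|_\infty\le C\omega$, condition (16) follows from (21). Choose $\eta>0$ so that $c_j=d_j-2\eta\ge0$ and $c$ is coercive. Write the inclusions in (C2) in the form (1), with $\kappa=\varepsilon|e_j|^2$ and
$$\sigma=e_j^{\mathsf T}(\ell_w+\varepsilon w)-\kappa\theta_j,\qquad\sigma'=e_j^{\mathsf T}(\ell'_w+\varepsilon'w')-\kappa\theta'_j .$$
Then $\sigma$ is within $C\omega$ of $\hat\sigma=\sigma_j+(d_j-\eta)(t-t^-)$. By Lemma 5.1, $\hat\sigma(t)-(d_j-\eta)t$ is nondecreasing for small $\rho$. The same applies to $\sigma'$. For the quantity $P=P_j$ on $J_j$, Lemma 2.1 yields
$$P_j\ge(d_j-\eta)\Delta_j^2-C\omega\Delta_j\ge c_j\xi_j^2+\eta\Delta_j^2-C\omega\Delta_j .$$
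Also $\sigma'-\sigma=e_j^{\mathsf T}(\mathcal H\delta x)_w+O(\zeta_0)$ uniformly. Hence
$$\int_0^1\delta u^{\mathsf T}(\mathcal H\delta x)_u\,dt=\int_0^1\delta v^{\mathsf T}\delta\ell_v\,dt-\sum_jP_j+O(\zeta_0\|\delta x\|).\tag{22}$$
In view of (C1), this proves (18) with $\zeta=C\zeta_0$.

*Case* (b). By compactness it suffices to treat ratios $\lambda=\varepsilon/h$ near a given $\lambda_0\in\Lambda$. By (L), we may take for $J_j$ the union of the cells contained in $I_j$. From (11) and (21),
$$\|\delta\bar x-\delta x\|_1\le h(\|\delta\dot y\|_1+\|\delta\dot\psi\|_1)\le C\zeta_0.\tag{23}$$
This gives (16).

The $w$-row of $\mathcal H(\delta\bar x-\delta x)$ is not negligible in the uniform norm, so we compute it. Integrate the differences of the state and adjoint equations over one cell of $J_j$. Using $h|\delta\theta_j|\le C\|\delta x\|$, we obtain on that cell
$$h\,\delta\dot y=hb_j\delta\theta_j+O(\zeta_0),\qquad h\,\delta\dot\psi=-hp_j\delta\theta_j+O(\zeta_0).$$
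Now $\delta\bar y-\delta y=-(t-t^-)\delta\dot y$ and $\delta\bar\psi-\delta\psi=(t^+-t)\delta\dot\psi$. It follows that
$$e_j^{\mathsf T}\big(\mathcal H(\delta\bar x-\delta x)\big)_w=-hs_j\delta\theta_j+O(\zeta_0).$$
This term cancels the correction in $\sigma_j$, and so $\delta\sigma_j=e_j^{\mathsf T}(\mathcal H\delta x)_w+O(\zeta_0)$. Together with (23) for the $v$-row, this shows that (22) holds with $P_j=-\int_{J_j}\delta\sigma_j\,\delta\theta_j$.

Let $c_j^0=d_j\beta(\nu_j(\lambda_0))$. Choose $\eta>0$ so that the vector with entries $c_j=c_j^0-2\eta$ is coercive, and so that $c_j\ge0$ whenever $c_j^0>0$. Since $\beta$ is lower semicontinuous, there is $d\in(0,d_j)$ such that, for all $\lambda$ near $\lambda_0$, the number $\nu=(\lambda|e_j|^2-s_j)/d$ satisfies
$$\nu>-1,\qquad d\beta(\nu)\ge c_j^0-\eta,\qquad\text{and}\quad|\nu|<1\ \text{ if }c_j^0\le0 .$$
For small $\rho$, (15) and Lemma 5.1 allow us to apply Lemma 2.2 with this $d$ and $\nu$. We obtain
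$$P_j\ge(c_j+\eta)\Delta_j^2\ge c_j\xi_j^2+\eta\Delta_j^2,$$
because either $c_j\ge0$ or $\Delta_j=|\xi_j|$. Thus (18) holds.

In both cases Lemma 5.2 gives $\|\delta x\|\le C(\rho\|\delta x\|+\mu+\omega)$, with $C$ independent of $\rho$. We fix $\rho$ with $C\rho\le1/2$ and then take $r_1$ small enough. □

LEMMA 5.4. *There is $r_0\in(0,r_1]$ such that each $r\in(0,r_0]$ has an $h_0\in(0,r]$ with the following property. For $h,\varepsilon\le h_0$, every $a\in\mathcal B_h(r)$ has an SQP step in $\mathcal B_h(r)$, and $\mathcal B_h(r)$ contains a solution. If $h>0$, the step can be chosen as a local minimizer of the quadratic subproblem, and the solution as a local minimizer of the discrete problem.*

*Proof.* Fix a small $\varrho\le\rho$, and let $r\le\varrho/4$. Take $h_0\le r$ so that $4\Theta h_0\le r$ and $|v^*(t)-v^*(t^-)|\le\varrho/2$ for $h\le h_0$. Let $J_j$ be the union of the cells meeting $[\tau_j-\varrho/2,\tau_j+\varrho/2]$, or this interval itself if $h=0$. Let $\mathcal U$ be the set of controls, constant on cells if $h>0$, such that

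- $v(t)\in V$ and $|v(t)-v^*(t^-)|\le\varrho$;
- $w(t)$ lies on the $j$th edge for $t\in J_j$, and $w=w^*$ elsewhere.

The quadratic subproblem at $a$ has a minimizer over $\mathcal U$. For $h>0$ this follows from compactness. For $h=0$, the set $\mathcal U$ is weakly compact in $L^2$, and the state depends compactly on the control. The terms quadratic in the control alone are convex on $\mathcal U$, by (10) and the smallness of $r$. Hence the cost is weakly lower semicontinuous.

Let $x$ consist of this minimizer and the corresponding solution of (11). Gronwall's inequality gives $\|x-x^*\|\le C\varrho$. By (13) and the choice of $L$, we have $x\in\mathcal B_h(r_1)$ if $\varrho$ was chosen small enough.

The first-order conditions on $\mathcal U$ give the scalar inclusion of (C2) on $J_j$. They also give $\ell_v^{\mathsf T}(v^*-v)\ge0$, since $v^*(t)$ satisfies the pointwise constraints. So $(a,x)$ is comparable with $(x^*,x^*)$, taken with $h'=\varepsilon'=0$. Lemma 5.3 yields
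$$\|x-x^*\|\le\Theta(\|a-x^*\|^2+h+\varepsilon)\le r.\tag{24}$$
In particular, $|v-v^*(t^-)|\le3\varrho/4$, and the added constraint on $v$ is inactive. For $r_0$ small in terms of $\varrho$, we apply (13) and (L) with $\varrho$ in place of $\rho$. They show that $w(t)$ minimizes the linear function with coefficient $\ell_w(t)+\varepsilon w(t)$ over all of $W$. Thus $x$ is an SQP step.

For $h>0$, minimize the nonlinear discrete cost over $\mathcal U$ instead. The same argument applies with $a=x$. The first inequality in (24) now gives $\|x-x^*\|\le2\Theta(h+\varepsilon)\le r$, and $x$ is a solution. For $h=0$, (20) shows that the step is a contraction of the complete metric space $\mathcal B_0(r)$, so it has a fixed point.

It remains to prove local minimality for $h>0$. On each cell, the vertices of $W$ that are excluded in $\mathcal U$ give a strictly larger value of the above linear function than a best permitted vertex. Write the $w$-part of a feasible control near $u$ as a convex combination of vertices. The excluded vertices have small total weight. Transferring this weight to a best permitted vertex produces a control in $\mathcal U$. By continuity of the gradient, the transfer does not increase the cost. □

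Take $\pi=(h,\varepsilon)$ and $\mathcal B_\pi=\mathcal B_h(r)$, and let $T_\pi(a)$ be the set of SQP steps from $a$ in $\mathcal B_h(r)$. Lemma 5.4 gives (A1). Lemma 5.3 gives (A2) with $\omega(\pi,\pi')=h+h'+|\varepsilon-\varepsilon'|$, and with $\omega(\pi,\pi)=0$ when $\varepsilon/h\in\Lambda_0$. Note that $x^*$ is a solution for $\pi=(0,0)$. Theorems 3.1, 4.1, and 4.2 therefore yield our two main results.

THEOREM 5.1. *Assume smoothness, regular switching, and coercivity, and let $\Lambda_0$ be a compact subset of $\Lambda$. There are $\Theta,r_0>0$, and for each $r\in(0,r_0]$ an $h_0>0$, such that the following holds for $h,\varepsilon\in[0,h_0]$.*

(i) *Every point of $\mathcal B_h(r)$ starts an SQP sequence in $\mathcal B_h(r)$. This set contains a solution, and every solution $x_{h,\varepsilon}$ in it satisfies $\|x_{h,\varepsilon}-x^*\|\le2\Theta(h+\varepsilon)$. For $h>0$, one of these solutions is a local minimizer of the discrete problem.*

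(ii) *If $h=0$, or if $h>0$ and $\varepsilon/h\in\Lambda_0$, then the solution and the SQP sequence from a given point are unique in $\mathcal B_h(r)$. The sequence converges to the solution, and*
$$\|x^{k+1}-x_{h,\varepsilon}\|\le\Theta\|x^k-x_{h,\varepsilon}\|^2 .$$

THEOREM 5.2. *Under the assumptions and with the constants of Theorem 5.1, let $0<h\le h_0$ and $\varepsilon,\varepsilon'\in[0,h_0]$, with no restriction on $\varepsilon/h$. Let $x_h^k$ be any SQP sequence in $\mathcal B_h(r)$ with parameter $\varepsilon$. Let $x^k$ be a continuous SQP sequence in $\mathcal B_0(r)$ with parameter $\varepsilon'$. Then*
$$\|x_h^k-x^k\|\le2^{-k}\|x_h^0-x^0\|+2\Theta\big(h+|\varepsilon-\varepsilon'|\big),\qquad k=0,1,\dots.\tag{25}$$
*Suppose further that $\|x_h^0-x^0\|+|\varepsilon-\varepsilon'|\le c_0h$, and fix a solution $x_{h,\varepsilon}\in\mathcal B_h(r)$. There is $c_1$, depending only on $c_0$ and $\Theta$, such that the numbers of steps needed to come within $\mathrm{tol}$ of $x_{h,\varepsilon}$ and of $x_{0,\varepsilon'}$, respectively, differ by at most one whenever*
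$$c_1h\le\mathrm{tol}\le1/(4\Theta).$$
*If $\varepsilon/h\in\Lambda_0$, this holds in the larger range $c_1h^2\le\mathrm{tol}\le1/(4\Theta)$.*

*Remark.* If $v^0$ is Lipschitz continuous and $w^0$ has bounded variation, then sampling $x^0$ on the mesh gives $\|x_h^0-x^0\|=O(h)$. For $n_w=0$, (25) therefore contains [6, Theorem 5.2]. In that case it needs no time regularity of the iterates, and the effect of a rough starting control decays geometrically.

## 6. Necessity of the discrete condition.

In this section $n_v=0$ and $q\ge1$. Thus $\Omega(\xi)=\xi^{\mathsf T}M\xi$ for a symmetric matrix $M$. For finite $\lambda$, write $\nu_j=\nu_j(\lambda)$ and $m_j=m(\nu_j)$. Call $\lambda$ *exceptional* if some $\nu_j$ is a nonzero integer or if the matrix $M+\operatorname{diag}(d_j\nu_j/m_j)$ is singular.

Only finitely many $\lambda\notin\Lambda$ are exceptional. Indeed, the complement of $\Lambda$ is bounded, and on each interval where the $m_j$ are constant, the determinant of this matrix is a polynomial in $\lambda$ of degree $q$.

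THEOREM 6.1. *Assume smoothness, regular switching, coercivity, and $n_v=0$. Let $1,\tau_1,\dots,\tau_q$ be linearly independent over $\mathbb Q$, and let $\lambda\in[0,\infty)\setminus\Lambda$ be nonexceptional. Then, for infinitely many $N$, the discrete optimality system with $h=1/N$ and $\varepsilon=\lambda h$ has two distinct solutions within distance $O(h)$ of $x^*$.*

Each solution is a constant SQP sequence. Hence the conclusion of Theorem 5.1(ii) fails for such $\lambda$, for every choice of $r$, $h_0$, and $\Theta$.

*Proof.* We construct a solution that does not minimize the discrete cost over $\mathcal U$. Let $\phi\in\mathbb R^q$, to be chosen below. By Kronecker's theorem there are a sequence $N\to\infty$ and integers $i_j=i_j(N)$ with $i_j-N\tau_j\to\phi_j$.

Let $\vartheta=(\vartheta_{jk})$, $1\le j\le q$, $0\le k<m_j$, range over the unit cube. Define $w$ near $\tau_j$ by setting $\theta_j=1$ on the cells before cell $i_j$, $\theta_j=\vartheta_{jk}$ on cell $i_j+k$ for $0\le k<m_j$, and $\theta_j=0$ afterwards. Elsewhere let $w=w^*$. Complete $w$ to $x$ by solving the discrete state and adjoint equations, and let $\mathcal J_N(\vartheta)$ be the discrete cost.

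The controls $w$ and $w^*$ agree off intervals $D_j\ni\tau_j$ of length $O(h)$. Hence $\|x-x^*\|=O(h)$. Moreover,
$$h^{-1}\int_{D_j}(\theta_j-\theta_j^*)\,dt\to\xi_j:=\phi_j+\sum_k\vartheta_{jk}.$$
Here and below, limits are uniform in $\vartheta$.

We first find the limit of the scaled gradient of $\mathcal J_N$. The functions $Y=(y-y^*)/h$ and $\Psi=(\psi-\psi^*)/h$ are bounded, with $Y(0)=0$ and $\Psi(1)=\Gamma Y(1)+O(h)$. Put $f_h(t)=(t-t^-)/h$. Off the intervals $D_j$,
$$\dot Y=A(Y-f_h\dot y^*)+O(h),$$
$$-\dot\Psi=Q(Y-f_h\dot y^*)+A^{\mathsf T}\big(\Psi+(1-f_h)\dot\psi^*\big)+O(h).$$
Across $D_j$, the increments of $Y$ and $\Psi$ tend to $\xi_jb_j$ and $-\xi_jp_j$. Also $f_h\to1/2$ weakly* in $L^\infty$. By variation of constants, the values of $(Y,\Psi)$ at the left end of $D_j$ tend to
$$\big(Y^0(\tau_j)+z(\tau_j-),\ \Psi^0(\tau_j)+\chi(\tau_j-)\big).$$
Here $(Y^0,\Psi^0)$ solves the limit system with $f_h=1/2$ and no jumps, so it is independent of $\phi$ and $\vartheta$. The function $z$ solves (8), and
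$$-\dot\chi=A^{\mathsf T}\chi+Qz,\qquad\chi(1)=\Gamma z(1),\qquad\chi(\tau_j+)-\chi(\tau_j-)=-\xi_jp_j .$$

Let $z'$ solve (8) for another vector $\xi'$. Integration of the derivative of $\chi^{\mathsf T}z'$ gives
$$\begin{aligned}\sum_j\xi_j'\big(p_j^{\mathsf T}z(\tau_j-)+b_j^{\mathsf T}\chi(\tau_j-)\big)={}&z(1)^{\mathsf T}\Gamma z'(1)+\int_0^1z^{\mathsf T}Qz'\,dt\\&+\sum_jp_j^{\mathsf T}\big(\xi_jz'(\tau_j+)+\xi_j'z(\tau_j-)\big).\end{aligned}$$
The right side is symmetric in $\xi,\xi'$ and equals $\Omega(\xi)$ when $\xi'=\xi$. Therefore $p_j^{\mathsf T}z(\tau_j-)+b_j^{\mathsf T}\chi(\tau_j-)=(M\xi)_j$.

Take a fixed negative $k$ such that cell $i_j+k$ lies to the left of $D_j$. Expanding $K_j(\bar y,\bar\psi)$ on this cell, we find for the function $\sigma_j$ of (15), with $a=x$,
$$\sigma_j/h\to\gamma_j+(M\xi)_j+d_j(\phi_j+k),\tag{26}$$
where
$$\gamma_j=p_j^{\mathsf T}Y^0(\tau_j)+b_j^{\mathsf T}\big(\Psi^0(\tau_j)+\dot\psi^*(\tau_j-)\big)+s_j+\lambda e_j^{\mathsf T}w_j$$
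is independent of $\phi$ and $\vartheta$. Lemma 5.1, applied with arbitrarily small $\rho$, extends (26) to every fixed integer $k$. By (15),
$$h^{-2}\frac{\partial\mathcal J_N}{\partial\vartheta_{jk}}\to F_{jk}(\vartheta):=\gamma_j+(M\xi)_j+d_j(\phi_j+k+\nu_j\vartheta_{jk}).\tag{27}$$

The map $F$ is affine, with a symmetric matrix $\mathcal A$. Decompose a vector as $\vartheta_{jk}=\hat\xi_j/m_j+\tilde\vartheta_{jk}$ with $\sum_k\tilde\vartheta_{jk}=0$. Then
$$\vartheta^{\mathsf T}\mathcal A\vartheta=\hat\xi^{\mathsf T}\big(M+\operatorname{diag}(d_j\nu_j/m_j)\big)\hat\xi+\sum_{j,k}d_j\nu_j\tilde\vartheta_{jk}^2 .$$
The terms $\tilde\vartheta_{jk}$ occur only if $m_j\ge2$, and then $|\nu_j|>1$. Since $\lambda$ is nonexceptional, $\mathcal A$ is nonsingular. Since $\lambda\notin\Lambda$, it has a negative eigenvalue. This comes from the second sum if some $\nu_j<-1$, and from the first term otherwise.

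We now choose $\phi$. Let $\vartheta^\circ_{j0}=1/2$ if $m_j=1$, and otherwise let
$$\vartheta^\circ_{jk}=\frac12+\frac{(m_j-1)/2-k}{\nu_j}.$$
In the latter case $m_j-1<|\nu_j|$, so $\vartheta^\circ$ is interior to the cube. In both cases $k+\nu_j\vartheta^\circ_{jk}=(m_j-1+\nu_j)/2$ is independent of $k$. Thus $F(\vartheta^\circ)=0$ is a system of $q$ linear equations for $\phi$. Its matrix $M+\operatorname{diag}(d_j)$ is positive definite. We take for $\phi$ its solution, so that $F(\vartheta)=\mathcal A(\vartheta-\vartheta^\circ)$.

By (27), the maps $\vartheta\mapsto\vartheta-h^{-2}\mathcal A^{-1}\nabla\mathcal J_N(\vartheta)$ converge uniformly to the constant $\vartheta^\circ$. Brouwer's theorem gives points $\vartheta^N\to\vartheta^\circ$ with $\nabla\mathcal J_N(\vartheta^N)=0$. The corresponding $x$ satisfies the scalar inclusion in (C2) on the cells $i_j,\dots,i_j+m_j-1$.

On the cells $i_j-1$ and $i_j+m_j$, the quantity (15) divided by $h$ tends, respectively, to
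$$\tfrac12d_j(\nu_j-m_j-1)<0\qquad\text{and}\qquad\tfrac12d_j(m_j+1-\nu_j)>0 .$$
Since $\sigma_j$ is increasing, these signs persist on the rest of $I_j$ on the two sides. Together with (L), this shows that $x$ is a solution for large $N$.

Finally,
$$h^{-2}\big(\mathcal J_N(\vartheta)-\mathcal J_N(\vartheta^N)\big)\to\tfrac12(\vartheta-\vartheta^\circ)^{\mathsf T}\mathcal A(\vartheta-\vartheta^\circ),$$
and the limit is negative at some point of the cube. All controls considered belong to the set $\mathcal U$ of Lemma 5.4 when $N$ is large. The minimizer over $\mathcal U$ is therefore a second solution, with smaller cost. By Theorem 5.1(i) it is within $O(h)$ of $x^*$. □

## 7. Examples.

Let $0<\tau<1$ and consider
$$\text{minimize}\quad f(y_1(1)-\tau)+\int_0^1(y_2-\tau)w\,dt$$
$$\text{subject to}\quad\dot y_1=w,\quad\dot y_2=1,\quad y(0)=0,\quad0\le w\le1,$$
where $f$ is smooth and $f'(0)=0$. Let $w^*=1$ on $[0,\tau)$ and $w^*=0$ afterwards. Then $K^*(t)=t-\tau$, $d_1=1$, $s_1=0$, $\nu_1(\lambda)=\lambda$, and $M=f''(0)$. Coercivity means $M>-1$, and a finite $\lambda$ belongs to $\Lambda$ exactly when
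$$M+\frac{\lambda}{\lfloor\lambda\rfloor+1}>0 .$$

TABLE 1. *The set $\Lambda$ for several values of $M$.*

| $M$ | $\Lambda$ |
|---|---|
| $>0$ | $[0,\infty]$ |
| $0$ | $(0,\infty]$ |
| $-0.4$ | $(0.4,\infty]$ |
| $-0.6$ | $(0.6,1)\cup(1.2,\infty]$ |
| $-0.7$ | $(0.7,1)\cup(1.4,2)\cup(2.1,\infty]$ |

Table 1 shows that more regularization can be harmful. For $M=-0.7$ and irrational $\tau$, the SQP method converges uniformly and quadratically with $\varepsilon=0.9h$. With $\varepsilon=1.2h$, the discrete solution is nonunique on infinitely many meshes. Estimate (25) holds in both cases.

The order $h$ and the norm in (25) cannot be improved. Take $\tau=1/3$, $N$ not divisible by 3, and the constant sequence $x^k=x^*$. Every discrete control is at distance at least $h/3$ from $w^*$ in $L^1$, and at least $1/2$ in $L^\infty$.

Convexity does not guarantee quadratic convergence either. Take $f(s)=s^4/4$, $\tau=1/2$, $\varepsilon=0$, and $N$ even, so that $M=0$ and $0\notin\Lambda$. Suppose that $w^k=w^*$ except on the cell $[\frac12,\frac12+h)$, where $w^k=\theta^k\in(0,1]$, and let $y^k$ be the corresponding state. With $s=y_1(1)-\frac12$ and $s_k=h\theta^k$, the quadratic subproblem minimizes
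$$s_k^3(s-s_k)+\tfrac32s_k^2(s-s_k)^2+h\sum_i\big(ih-\tfrac12\big)w_i .$$
The last sum is minimized exactly by the controls that agree with $w^*$ off the distinguished cell. The remaining terms are minimized at $s=\frac23s_k$. Hence $\theta^{k+1}=\frac23\theta^k$, and the discrete iteration converges only linearly, although it stays within $O(h)$ of the continuous one. By Theorem 5.1, any choice $\varepsilon=\lambda h$ with fixed $\lambda>0$ restores uniform quadratic convergence, and the discrete solution remains within $O(h)$ of $x^*$.
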